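# WHEN TO SEARCH BEYOND THE TRUST REGION IN NONLINEAR BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract** The trust region algorithm of Marcotte, Savard and Zhu, for bilevel programs with a strongly monotone lower level, tries larger radii after each rejected step so that all accumulation points will be B-stationary. We ask at which iterations such a search must take place. We first show that the published guarantee fails, and then classify its natural repairs. If the search demands sufficient decrease, the guarantee holds exactly when accepted steps enlarge the radius by a factor greater than one. If the search instead adds small radii, that factor must exceed two, and this suffices. For the original radius update, we also characterize the schedules, fixed in advance, on which a sufficient decrease search yields the guarantee. One extra subproblem every $M$ iterations is enough, for any $M$, while no schedule of density zero is. All counterexamples have polynomial data and use the maximum norm.

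**Keywords:** Bilevel programming. Trust region. Linesearch. B-stationarity.

## 1 Linesearch strategies for a bilevel trust region method

We study programs of the form

$$\begin{aligned}\min_{x\in X,\ y\in Y(x)}\quad & f(x,y)\\ \text{s.t.}\quad & \langle F(x,y),y-y'\rangle\le 0\qquad\forall y'\in Y(x),\end{aligned}$$

with $Y(x)=\{y:Ax+By\ge b\}$, under the hypotheses of Marcotte, Savard and Zhu [5].

**Assumption 1** *The set $X$ is a polytope, and $Y(x)\neq\emptyset$ for all $x\in X$.*

**Assumption 2** *The maps $f$, $F$ and their derivatives are Lipschitz continuous on $Z=\{(x,y):x\in X,\ y\in Y(x)\}$.*

**Assumption 3** *The map $F$ and its linearizations at points of $Z$ are strongly monotone in $y$, with a common modulus $\beta$.*

Let $y(x)$ be the lower level solution and $\varphi(x)=f(x,y(x))$. A point is *B-stationary* if $\varphi$ has no negative directional derivative there in a feasible direction. Linearizing $f$ and $F$ at $(\bar x,y(\bar x))$ gives maps $\bar f,\bar F$, a reaction $\bar y(x)$, and the *model* $m_{\bar x}(x)=\bar f(x,\bar y(x))$.

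A *trial point of radius $\nu$* is a global minimizer $\bar x_\nu$ of $m_{\bar x}$ on $\{x\in X:\|x-\bar x\|\le\nu\}$. For a polyhedral norm, each trial point costs one mixed-integer linear program. The following scheme has a parameter $\gamma\ge1$.

**Algorithm BlTrust**

**Step 0** Choose $x^0\in X$ and $\epsilon_0>0$, and set $k=0$.

**Step 1** Compute a trial point $\bar x_{\epsilon_k}$ at $\bar x=x^k$ and the ratio
$$r_k=\frac{\varphi(x^k)-\varphi(\bar x_{\epsilon_k})}{\varphi(x^k)-m_{x^k}(\bar x_{\epsilon_k})}\qquad(r_k=0\text{ if the denominator vanishes}).$$

**Step 2**

- If $r_k\ge2/3$, *accept*: $x^{k+1}=\bar x_{\epsilon_k}$ and $\epsilon_{k+1}=\max\{\gamma,2\}\epsilon_k$.
- If $1/3\le r_k<2/3$, *accept*: $x^{k+1}=\bar x_{\epsilon_k}$ and $\epsilon_{k+1}=\gamma\epsilon_k$.
- If $r_k<1/3$, *reject*: obtain $x^{k+1}$ from a linesearch and set $\epsilon_{k+1}=\epsilon_k/2$.

**Step 3** Increase $k$ and go to Step 1.

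The linesearch computes trial points at $x^k$ for all radii $\nu=2^j\epsilon_k$, $j\in\mathbb Z$, in a given range. It returns the best admissible one, or $x^k$ if there is none.

- The *upward* range is $[2\epsilon_k,2)$. The *two-sided* range is $[\min\{2\epsilon_k,\frac1{k+1}\},2)$.
- A *simple* linesearch admits $\bar x_\nu$ if $\varphi(\bar x_\nu)<\varphi(x^k)$. A *guarded* one requires $\varphi(\bar x_\nu)\le\varphi(x^k)-c\nu^2$ for a fixed $c>0$, as is customary in direct search [3].

Call a method *safe* if all its accumulation points are B-stationary, whatever the program satisfying Assumptions 1–3, the norm and the initialization. The algorithm of [5] has $\gamma=1$ and a simple upward linesearch, and Theorem 5 of that paper asserts that it is safe.

Is a rejected step the right signal for looking beyond the trust region? The answer, proved in Theorem 5 below, depends on $\gamma$ through two sharp thresholds.

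| | upward | two-sided |
|---|---|---|
| simple | never safe | safe iff $\gamma>2$ |
| guarded | safe iff $\gamma>1$ | safe iff $\gamma>1$ |

Table 1: Safety of BlTrust

In particular, the assertion of [5] is false, and no variant is safe with the original radius update. This leads us to trigger the search by a clock. Fix finite, possibly empty, sets $R_k\subset[\frac1{k+1},\infty)$.

**Algorithm BlClock** Perform iteration $k$ of BlTrust with $\gamma=1$ and no linesearch, so that a rejection leaves the iterate unchanged. Also compute trial points at $x^k$ for the radii in $R_k$. Take as $x^{k+1}$ the best of the ordinary outcome and the trial points that pass the guard.

We prove that BlClock is safe if and only if the following condition holds.

> **(S)** For every $\nu_0>0$ there are $\nu_1>0$ and $T$ such that, among any $T$ consecutive sets $R_k$, at least one meets $[\nu_1,\nu_0]$.

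Earlier trust region guarantees either assume that the radii stay away from zero, as in Scholtes and Stöhr [8], or reset the radius after every accepted step. Resets are used by Kirches, Larson, Leyffer and Manns [2] and by Nurkanović and Leyffer [6] for programs with complementarity constraints. An accepted radius $\epsilon$ then costs about $\lg(1/\epsilon)$ subproblems, as does one linesearch of [5]. Condition (S) can be met with $1+1/M$ subproblems per iteration on average. Methods with a quadratic proximal term can also reach B-stationary points (see [7] for projected gradient), but their subproblems are not linear.

Yuan [10] showed that accepting steps on simple decrease allows nonstationary accumulation points in smooth optimization. Our first example carries his idea over to the linesearch. We know of no earlier counterpart of the two thresholds or of condition (S).

Section 2 describes the iterates near a nonstationary point, Section 3 contains the counterexamples, and Section 4 proves the characterizations.

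## 2 Local behaviour near a nonstationary point

The first lemma restates the approximation results of [5].

**Lemma 1** *There is $\kappa>0$ such that $|\varphi(x)-m_{\bar x}(x)|\le\kappa\|x-\bar x\|^2$ for all $x,\bar x\in X$.*

**Proof.** The reaction $y(\cdot)$ is Lipschitz continuous [5, Theorem 1]. Hence $f-\bar f$ and $F-\bar F$ are $O(\|x-\bar x\|^2)$ at $(x,y(x))$, uniformly. Adding the two variational inequalities and using the strong monotonicity of $\bar F$ gives, in the Euclidean norm,
$$\beta\,|y(x)-\bar y(x)|\le|F(x,y(x))-\bar F(x,y(x))|.$$
Since the gradient of $\bar f$ is bounded uniformly in $\bar x$, the result follows. □

In the rest of this section, $x^*$ is an accumulation point of one of our algorithms and is not B-stationary. The values $\varphi(x^k)$ decrease to $\varphi^*=\varphi(x^*)$. Fix $\lambda\in(0,1)$. Part (a) below refines [5, Theorem 4].

**Lemma 2** *There is $\nu_0\in(0,1)$ with the following properties.*

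*(a) If $\nu\le\nu_0$ and $\|x^k-x^*\|\le\lambda\nu$, then iteration $k$ neither accepts a step of radius $\nu$ nor tries $\nu$ in a linesearch or in $R_k$.*

*(b) Let $0<\mu\le\nu_0$. For large $k$, every iteration with $\|x^k-x^*\|\le\lambda\mu$ and $\epsilon_k\ge\mu$ is rejected.*

*(c) Guarded moves have radii, and hence lengths, that tend to zero as $k\to\infty$.*

**Proof.** There are a unit vector $d$ and $\theta_0,\bar t>0$ such that $x^*+td\in X$ and $\varphi(x^*+td)\le\varphi^*-\theta_0t$ for $0\le t\le\bar t$. Put
$$\theta=(1-\lambda)\theta_0/2,\qquad \nu_0=\min\{1/2,\ \bar t,\ \theta/(2\kappa),\ \theta/c\}.$$
If $\nu\le\nu_0$ and $\|\bar x-x^*\|\le\lambda\nu$, the trust region contains $x^*+(1-\lambda)\nu d$. Two applications of Lemma 1 give
$$\max\{m_{\bar x}(\bar x_\nu),\varphi(\bar x_\nu)\}\le\varphi^*-2\theta\nu+2\kappa\nu^2\le\varphi^*-\theta\nu.\tag{1}$$
Since $\theta\nu\ge c\nu^2$, this trial point passes the guard. A violation of (a) would therefore give $\varphi(x^{k+1})<\varphi^*$, which is impossible.

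In (b), inequality (1) with $\nu=\mu$ shows that the predicted decrease is at least $\theta\mu$. Acceptance would lower $\varphi$ by at least $\theta\mu/3$, which can happen only finitely often. Part (c) follows from $c\nu^2\le\varphi(x^k)-\varphi(x^{k+1})\to0$. □

**Lemma 3** *Let the linesearch of BlTrust be guarded or two-sided, and let $\mu=\nu_0/4$. For large $k$, every iteration with $\|x^k-x^*\|\le\lambda\mu$ is accepted.*

**Proof.** Suppose that such an iteration is rejected. By Lemma 2(a), its linesearch contains no radius in $[\mu,4\mu]$. For large $k$ this rules out the two-sided range. It also rules out the upward range when $\epsilon_k\le2\mu$.

There remains a guarded upward linesearch with $\epsilon_k>2\mu$. By Lemma 2(c) the iterate does not move, and by Lemma 2(b) the next iteration is also rejected. Repeating this argument, we reach a rejection at the same point with radius in $(\mu,2\mu]$, which we have excluded. □

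## 3 Counterexamples

Throughout this section the norm is $\|\cdot\|_\infty$, and $t_+=\max\{t,0\}$.

**Theorem 1** *Let $x=(u,v)\in X=[0,\frac14]^2$, $Y(x)=\mathbb R_+$, and*
$$F=y-v^2,\qquad f=2y-v^2+\tfrac12uv^2-u(1-4u)^2.$$
*Run BlTrust with any $\gamma\ge1$ and a simple upward linesearch, from $\epsilon_0\ge\frac12$ and any $x^0$ with $0<v\le\frac14$ and $0\le u\le v^2/2$. Then all radii are at least $\frac14$, and the origin is an accumulation point that is not even Clarke stationary.*

**Proof.** Here $\varphi=v^2+g$, where $g=\frac12uv^2-u(1-4u)^2$. This is a polynomial with $\partial_u\varphi(0,0)=-1$, so the origin is not stationary.

The model at $(\bar u,\bar v)$ is $|2\bar vv-\bar v^2|$ plus the linearization of $g$. We have
$$\partial_vg=\bar u\bar v<2\bar v,\qquad \partial_ug=\tfrac12\bar v^2-(1-4\bar u)(1-12\bar u).$$
Any trust region of radius at least $\frac14$ contains $X$. The trial point then has $v=\bar v/2$, with $u=0$ if $\partial_ug>0$ and $u=\frac14$ if $\partial_ug<0$.

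At $(\frac14,\bar v)$, the trial point is $(0,\bar v/2)$. The predicted and actual decreases are $\frac54\bar v^2$ and $\frac78\bar v^2$. The ratio is $\frac7{10}$, so the step is accepted and the radius at least doubles.

At $(0,\bar v)$, the trial point is $(\frac14,\bar v/2)$. The predicted decrease exceeds $\frac14$, and the actual one is $\frac{23}{32}\bar v^2\le\frac{23}{512}$. The step is therefore rejected. If the radius is at least $\frac12$, it is halved as often as needed to lie in $[\frac12,1)$. The linesearch then finds the same trial point and moves there, leaving a radius of at least $\frac14$.

Finally, at $x^0=(u,v)$ we have $\partial_ug<0$ and $\varphi(x^0)\ge v^2/2>\varphi(\frac14,\frac v2)$. The point $(\frac14,\frac v2)$ is thus reached, by acceptance or by linesearch, with a radius of at least $\frac14$. From then on $u$ alternates between $\frac14$ and $0$, while $v$ is halved at each move. □

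Without a linesearch, Lemma 2(b) shows that radii bounded away from zero do imply B-stationarity. In this example the linesearch is thus the cause of the failure.

The remaining counterexamples come from one family of programs whose iterates can be scripted. Its models are piecewise linearizations in the sense of Griewank [1].

**Lemma 4** *Let $X$ be a polytope, and let $f(x,y)$ and $p_j(x,y_1,\dots,y_{j-1})$, $1\le j\le r$, be polynomials. Some polynomial program with objective $f$ satisfies Assumptions 1–3 and has the reaction $y_j=(p_j)_+$. Its linearized reaction is given by the same recursion, with each $p_j$ linearized.*

**Proof.** Both recursions are bounded uniformly for $x,\bar x\in X$. Take $K$ above these bounds, $Y(x)=[0,K]^r$ and $F_j=\delta^j(y_j-p_j)$. On a box, the variational inequality states that $y_j$ is the projection of $p_j$ onto $[0,K]$. This gives both recursions.

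Let $D=\operatorname{diag}(\delta^j)$. The matrix $D^{-1/2}F_y'D^{-1/2}$ is unit lower triangular, with off-diagonal entries $-\delta^{(j-i)/2}\partial p_j/\partial y_i$. These tend to zero uniformly on $Z$ as $\delta\to0$, so Assumption 3 holds for small $\delta$. □

**Instructions.** An instruction consists of a direction and an outcome.

- The directions *left*, *stay* and *right* have the targets $T_u=au+b$, with $(a,b)=(0,0)$, $(1,0)$ and $(0,3)$, respectively.
- The outcomes *double*, *keep* and *reject* have the parameters $\rho=-\frac58$, $0$ and $2$, respectively.

Number the nine instructions $0,\dots,8$. As in simulations of machines by neural networks [9], we encode a sequence $(d_i)_{i\ge0}$ of instructions by $z=\sum_i2d_i18^{-i-1}$. Then $z$ lies in $I_{d_0}$, where the intervals $I_d=[\frac d9,\frac d9+\frac1{18}]$ are disjoint. The number $S(z)=18z-2d_0$ encodes the remaining instructions.

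Extend $a,b,\rho,S$ from these intervals to continuous piecewise affine functions of $z\in\mathbb R$. For each such function $q$, and for $v>0$, the expression $\hat q=v\,q(w/v)$ is a linear combination of $v$, $w$ and finitely many terms $(w-\alpha v)_+$. We use that combination to define $\hat q$ for all $(v,w)$.

**The program $P_h$.** Let $0<h\le\frac12$, $\eta=10^{-4}$ and $x=(u,v,w)\in[-1,3]\times[0,1]^2$. Put $\tau_u=\hat au+\hat b$ and $\tau_w=v\hat S/2$. Define
$$E=(-v^2)_+,\qquad G=(-2v^3)_+,$$
$$H_\xi^\pm=\Big(v^4(\pm\xi-3)+G\big(\pm(2v\xi-\tau_\xi)-3v\big)\Big)_+\qquad(\xi=u,w),$$
$$f=(1+\eta u)v^4+9v^2E-\hat\rho\,G+2\eta\sum_{\xi,\pm}H^\pm_\xi+(u-2)_+^2+(-u)_+\big(2(-u)_+-(h-u)_+\big).$$
Each positive part is a lower level variable, as in Lemma 4. The variables $E$, $G$ and $H^\pm_\xi$ vanish identically on $X$, although their linearized reactions do not. Hence
$$\varphi=(1+\eta u)v^4+(u-2)_+^2+(-u)_+\big((-u)_+-h\big).\tag{2}$$
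Thus $\varphi\ge0$ unless $-h<u<0$. The origin is not B-stationary, since the derivative in the direction $(-1,0,0)$ equals $-h$.

**Lemma 5** *Let $\bar x=(\bar u,\bar v,\bar vz)$, where $0<\bar u\le2$, $0<\bar v\le1$ and $z$ encodes a sequence of instructions. Let $\nu\ge\bar v$. Then every trial point has the form $(u,\ \bar v/2,\ \bar vS(z)/2)$. Moreover:*

*(i) If $\bar u\ge h$ or $\nu\le\bar u$, then $u$ is the point of $[\bar u-\nu,\bar u+\nu]$ nearest to the target of the first instruction. If also $u\le2$, the ratio lies in $(\frac23,1)$, $(\frac13,\frac23)$ or $(0,\frac13)$, according as its outcome is double, keep or reject.*

*(ii) If $h-\bar u>\eta\bar v^4$ and $\nu\ge2h$, then $\varphi(\bar x_\nu)\ge0$.*

**Proof.** Write $s=v/\bar v$. Let $T_u$ and $\rho$ be given by the first instruction, and put $T_w=\bar vS(z)/2$, so that $\tau_\xi=\bar vT_\xi$ at $\bar x$.

The linearized reactions of $E$ and $G$ are $\bar v^2(1-2s)_+$ and $\bar v^3(4-6s)_+$. When a variable that vanishes at $\bar x$ is multiplied by a polynomial, linearization freezes that polynomial at its base value. Therefore
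$$m_{\bar x}=\bar v^4\big(\psi(s)+\eta\chi\big)-(h-\bar u)_+(-u)_+,$$
where
$$\psi(s)=4s-3+9(1-2s)_+-\rho(4-6s)_+,$$
$$\chi=u+4(s-1)\bar u+2\sum_{\xi,\pm}\Big(\pm\xi-3+4(s-1)(\pm\bar\xi-3)+(4-6s)_+\big(\pm(2\bar\xi-T_\xi)-3\big)\Big)_+.$$

The slope of $\psi$ is at most $-2$ for $s<\frac12$ and at least $\frac14$ for $s>\frac12$. Each of the four positive parts in the sum is $96$-Lipschitz in $s$. So $\chi$ is $780$-Lipschitz in $s$, and $780\eta<\frac14$. Since $s=\frac12$ is feasible, every trial point has $s=\frac12$. At this value,
$$\psi=-1-\rho,\qquad\chi=u-2\bar u+2|u-T_u|+2|w-T_w|.$$
As $|T_w-\bar w|\le\bar v\le\nu$, we obtain $w=T_w$.

In case (i), the last term of the model vanishes on the trust region. So $u$ minimizes $u+2|u-T_u|$ and is the stated projection. For $u\in[0,2]$, the actual decrease divided by $\bar v^4$ is within $2\eta$ of $\frac{15}{16}$. The predicted decrease divided by $\bar v^4$ is within $8\eta$ of $2+\rho$. The three ratios are thus within $10^{-3}$ of $\frac{15}{22}$, $\frac{15}{32}$ and $\frac{15}{64}$.

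In case (ii), the model is affine in $u$ for $u\le0$, with slope $h-\bar u-\eta\bar v^4>0$. A trial point with $u<0$ therefore has $u=\max\{-1,\bar u-\nu\}\le-h$. The claim follows from (2). □

Each move thus executes one instruction and exposes the next. Any sequence of instructions can be loaded through the coordinate $w$ of $x^0$.

**Theorem 2** *For $1\le\gamma\le2$, BlTrust with a simple two-sided linesearch has a run on $P_{1/2}$ that accumulates at the origin.*

**Proof.** Start with $u=v=\epsilon_0=1$. For $n=1,2,\dots$, load the following round, which begins and ends with $(u,\epsilon)=(1,1)$. Every iteration will move the iterate, so $v=2^{-k}$ at iteration $k$. All radii tried then are at least $2^{-k}$, and Lemma 5(i) applies to each of them.

1. *(Stay, reject)*, $n$ times. All trial points of the linesearch coincide and decrease $\varphi$, so the linesearch moves there. We reach $(u,\epsilon)=(1,2^{-n})$.
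2. *(Right, double)*, once. We reach $(1+2^{-n},2^{1-n})$.
3. *(Left, reject)*, once. The linesearch tries powers of two up to $1$. By (2), the best trial point is the leftmost one. We reach $(2^{-n},2^{-n})$.
4. *(Right, double)*, $n$ times. The equality $\epsilon=u$ is preserved, and we return to $(1,1)$.

The iterates produced by item 3 tend to the origin. □

Item 4 explains the threshold. Under doubling, the trust region projects onto $[0,2u]$. It grows to unit size without ever entering the region $u<0$, where descent is available.

**Theorem 3** *Each of the following methods has a run on some $P_h$ that accumulates at the origin:*

*(i) BlTrust with $\gamma=1$ and a guarded linesearch, upward or two-sided;*

*(ii) BlClock with a schedule that violates (S).*

**Proof.** In case (i), set $R_k=\emptyset$ and $\nu_0=1$. In case (ii), take $\nu_0$ for which (S) fails. In both cases, for every $\epsilon>0$, there are arbitrarily long blocks of consecutive iterations in which no $R_k$ meets $[\epsilon,\nu_0]$. Passing to sub-blocks, we may take them arbitrarily late.

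Let $h\le\min\{\frac12,\frac{\nu_0}2\}$ be a power of two. Choose $\vartheta\in(0,\frac13)$ with $2\vartheta^4<c$. Start with $\epsilon_0=h$, $u=2-h/3$ and $v=\vartheta h/4$.

For $n=1,2,\dots$, put $\epsilon=4^{-n}h$ and $N=2/\epsilon-2$. Round $n$ begins at $u=2-4\epsilon/3$ with radius $4\epsilon$, and consists of three parts.

1. *(Right, keep)*, once. The radii $4\epsilon$ and $2\epsilon$ are rejected. The radius $\epsilon$ is accepted and leads to $u=2-\epsilon/3$.
2. *(Stay, keep)*, until the start of a block of $2N$ iterations in which no $R_k$ meets $[\epsilon,\nu_0]$.
3. *(Left, keep)* $N$ times, down to $u=5\epsilon/3$, and then *(right, keep)* $N$ times.

We verify by induction that the run follows this script. Suppose that $i$ moves and $j$ rejections precede iteration $k$. Then $j\le i+2$, so $\epsilon_k\ge h2^{-i}/4$ and $k+1\le2i+3\le3\cdot2^i$. Since the current value of $v$ is $\bar v=\vartheta h2^{-i}/4$, we get
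$$\bar v\le\vartheta\min\{\epsilon_k,\tfrac1{k+1}\}.$$
Every radius $\nu$ tried at iteration $k$ is at least this minimum. Hence
$$\nu\ge\bar v,\qquad\varphi(x^k)\le2\bar v^4<c\nu^2.\tag{3}$$

In item 1, the first two trial points have $u-2\ge2\epsilon/3$. Their values are at least $4\epsilon^2/9>32\vartheta^4\epsilon^2\ge\varphi(x^k)$, so they are rejected. All other ordinary steps have $\epsilon_k\le\bar u$ and end in $[0,2]$. By Lemma 5(i), they are accepted with no change of radius.

It remains to show that no additional trial point passes the guard. By (3), it suffices to show that its value is nonnegative. If $\bar u\ge h$ or $\nu\le\bar u$, this follows from Lemma 5(i) and (2).

Otherwise we are in item 3, where no step is rejected, and $\nu\in R_k$ satisfies $\nu>\bar u>\epsilon$. The choice of the block gives $\nu>\nu_0\ge2h$. Also $h-\bar u$ is positive and congruent to $\epsilon/3$ modulo $\epsilon$, so it exceeds $\eta\bar v^4$. Lemma 5(ii) now applies.

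The script is therefore followed, and the turning points of item 3 tend to the origin. □

The algorithm of [5] produces the same run as in case (i), because all its linesearch points lie beyond $u=2$ and are worse than the iterate.

Both cases in the proof of [5, Theorem 5] thus have counterexamples. The first case takes for granted that the convergent subsequence contains accepted steps, which fails in Theorem 1. The second takes for granted that a linesearch is run along it, which fails here.

## 4 Convergence analysis

A weaker form of the assertion in [5] does hold.

**Theorem 4** *For every $\gamma\ge1$ and each of the four linesearches, BlTrust has at least one B-stationary accumulation point. In particular, if its iterates converge, their limit is B-stationary.*

**Proof.** If $\liminf\epsilon_k=0$, there is a subsequence of rejected iterations with radii tending to zero. For any $\nu_0\in(0,1)$, their linesearches eventually contain a radius in $[\nu_0/2,\nu_0]$. By Lemma 2(a), every accumulation point of this subsequence is B-stationary.

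Otherwise, infinitely many steps are accepted, with radii bounded away from zero. By Lemma 2(b), every accumulation point of the corresponding iterates is B-stationary. □

**Theorem 5** *BlTrust is safe if and only if its linesearch is guarded and $\gamma>1$, or its linesearch is two-sided and $\gamma>2$. In every other case it fails on a polynomial program with at most three upper level variables, for the maximum norm.*

**Proof.** The failures are given by Theorems 1, 2 and 3(i).

For sufficiency, suppose that $x^{k_i}\to x^*$, where $x^*$ is not B-stationary. If $\gamma>2$, choose $\lambda\in(\frac1{\gamma-1},1)$. Otherwise take $\lambda=\frac12$. Let $\mu$ be as in Lemma 3. By that lemma, iteration $k_i$ is accepted for large $i$. Lemma 2(b) then gives $\epsilon_{k_i}\to0$.

Since $\gamma>1$, summing a geometric series shows that, if iterations $l,\dots,k-1$ are all accepted, then
$$\|x^k-x^l\|\le\frac{\epsilon_k}{\gamma-1}.\tag{4}$$

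**Case 1.** The linesearch is guarded and $\gamma>1$.

Radii decrease only at rejections. So, for large $i$, there is a last rejection $l_i<k_i$, and $\epsilon_{l_i}\le2\epsilon_{k_i}\to0$. In particular $l_i\to\infty$. By (4), $x^{l_i+1}\to x^*$. By Lemma 2(c), $x^{l_i}\to x^*$ as well. These rejections contradict Lemma 3.

**Case 2.** The linesearch is two-sided and $\gamma>2$.

Take $k=k_i$ so large that Lemma 3 applies from $k$ on, and that
$$\epsilon_k\le\mu,\qquad\|x^k-x^*\|\le\Big(\lambda-\frac1{\gamma-1}\Big)\frac\mu\gamma.$$
Let $t\ge0$ be the integer with $\gamma^t\epsilon_k\in(\mu/\gamma,\mu]$.

Suppose that $j\le t$ and that iterations $k,\dots,k+j-1$ are accepted. Then $\epsilon_{k+j}=\gamma^j\epsilon_k\le\mu$, and (4) gives
$$\|x^{k+j}-x^*\|\le\Big(\lambda-\frac1{\gamma-1}\Big)\frac\mu\gamma+\frac{\epsilon_{k+j}}{\gamma-1}\le\lambda\mu.$$
By Lemma 3, iteration $k+j$ is accepted too. By induction this holds up to $j=t$. For $j=t$, the middle expression is at most $\lambda\epsilon_{k+t}$, which contradicts Lemma 2(a). □

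**Theorem 6** *BlClock is safe if and only if its schedule satisfies (S). If (S) is violated, the method fails on a polynomial program with three upper level variables, for the maximum norm.*

**Proof.** Necessity is Theorem 3(ii). Assume (S), and suppose that $x^{k_i}\to x^*$, where $x^*$ is not B-stationary. Take $\lambda=\frac12$.

Iteration $k_i$ either leaves the iterate unchanged, takes an accepted step, or makes a guarded move. By Lemma 2(b) and (c), the length of the move tends to zero in each case. Thus $x^{k_i+1}\to x^*$. By induction, $x^{k_i+t}\to x^*$ for every fixed $t$.

Apply (S) to the number $\nu_0$ of Lemma 2, obtaining $\nu_1$ and $T$. For large $i$, the iterates $x^{k_i},\dots,x^{k_i+T-1}$ all lie within $\nu_1/2$ of $x^*$. One of them tries a radius in $[\nu_1,\nu_0]$, contrary to Lemma 2(a). □

Condition (S) forces the iterations with $R_k\ne\emptyset$ to have positive lower density. That density can be arbitrarily small. Given an integer $M\ge1$, set
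$$R_k=\{2^{-j}\}\quad\text{if }k=M2^j(2i+1)\text{ for integers }i,j\ge0,\qquad R_k=\emptyset\quad\text{otherwise}.$$
This pattern resembles the universal restart sequence of Luby, Sinclair and Zuckerman [4]. The radius $2^{-j}$ recurs with period $M2^{j+1}$, so (S) holds.

If $N$ of the first $k$ steps are accepted, at most $N+\lg(\epsilon_0/\epsilon_k)$ are rejected. These iterations therefore solve at most
$$\Big(1+\frac1M\Big)\Big(2N+\lg\frac{\epsilon_0}{\epsilon_k}\Big)$$
subproblems. When the accepted radii decrease geometrically, this bound is linear in $N$. Reaching such radii by halving from a reset value takes a number of subproblems quadratic in $N$.

## 5 Conclusion

A rejected step signals that the model is inaccurate. It does not signal that descent lies just outside the trust region, and the iterates can pass near a nonstationary point infinitely often without any rejection there. A linesearch tied to rejections is safe only under the conditions of Theorem 5. A guarded search tied to a clock is safe with the original radius update, at an arbitrarily small fraction of extra subproblems.

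The failure in Theorem 1 occurs from a set of starting points with nonempty interior. Those in Theorems 2 and 3 use specially chosen starting points, and we make no claim about how often they arise in practice. The lower bound in Theorem 6 concerns schedules fixed in advance. We have not determined the least cost of a schedule that adapts to the iterates.
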